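# Blockchain Takeover by Multiple Basic Selfish Miners: A Growth-Rate Criterion and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when one of several non-colluding selfish miners takes over a Proof-of-Work blockchain, in the sense of owning all but finitely many blocks of the longest chain. We consider one honest miner and $m$ attackers who all run Basic Selfish Mining (BSM), with unbounded private chains and no network delay. We first answer the question for every $m$ and every allocation of hash power outside a set of measure zero. Takeover is avoided exactly when each attacker is slower than the chain that the honest miner and the weaker attackers would build by themselves. We next determine how far this protection extends. The strongest attacker that can be contained has $m^{2/3+o(1)}$ times the honest hash power. The least honest share of the total power that allows containment is $m^{-5/3+o(1)}$, compared with $1/(m+1)$ for equal attackers. The mechanism is the chain reaction, in which one attacker's release forces the next.

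## I. Introduction

A miner with a majority of the hash power can exclude everyone else from a Proof-of-Work blockchain. Eyal and Sirer [2] showed that a smaller miner can still earn more than his share by withholding blocks. If he is the only attacker, however, the honest miners keep a positive fraction of the chain.

With several attackers, the work of the network is split among several branches, and a minority may exclude all other miners. Bai, Xu, Liu and Wang [1] studied two attackers and an honest miner, Henry, with private chains capped at $N$ blocks. Their experiments for large $N$ [1, Appendix C] suggest a plurality rule: revenues settle down when Henry is the largest miner, and otherwise the largest attacker obtains the effect of a 51% attack. They also modeled the *chain reaction*, in which the release of one private chain forces the release of another.

These two effects work against each other. A chain reaction lets one honest block raise the public chain by many levels, so weak attackers can help Henry catch a strong one. This leads to two questions. *1) For which hash powers does a takeover occur? 2) How much stronger than Henry can an attacker be and still fail to take over?*

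For the first question, we study the Markov chain of private leads. Its state space is infinite, and its drift depends on which attackers are far ahead. We show that a single linear Lyapunov function handles all these cases at once.

For the second question, we examine the rare long pauses in Henry's mining. Informally, let Henry have power $1$ and the strongest attacker power $a$. A pause of length about $m/a$ spreads the private chains too thinly for long chain reactions. Such a pause has probability about $e^{-m/a}$, and recovery takes time about $e^{\sqrt a}$. The two effects balance at $a=m^{2/3}$. We prove matching bounds for this exponent.

The main results are listed below. They assume that every attacker follows BSM, that private chains are unbounded, and that there is no network delay.

- **Takeover criterion.** Order the attackers so that $\alpha_1\le\dots\le\alpha_m$. Let $g_k$ be the growth rate of the chain when only Henry and attackers $1,\dots,k$ mine. If $\alpha_{k+1}<g_k$ for all $k<m$, every miner keeps a positive share. If the first of these inequalities to fail does so strictly, a strongest attacker takes over (Theorem 1).
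- **Limit of containment.** For large $m$, the inequalities force $\alpha_m=O(m^{2/3}\log^{1/3}m)\cdot\alpha_h$, where $\alpha_h$ is Henry's power (Theorem 2).
- **Sharpness of the exponent.** The inequalities can hold with $\alpha_m=m^{2/3-o(1)}\alpha_h$, while Henry has only $m^{-5/3+o(1)}$ of the total power (Theorem 3). The plurality rule is therefore off by an unbounded factor.

Section II describes the model, and Section III proves the criterion. Sections IV and V prove the upper and lower bounds. Section VI discusses related work, and Section VII concludes. The Appendix proves two estimates needed in Section V.

## II. Selfish Mining with Unbounded Private Chains

### A. System Description

We use the model of [1] with $N=\infty$. Henry has hash power $\alpha_h>0$, and the attackers have powers $0<\alpha_1\le\dots\le\alpha_m$. The miners find blocks according to independent Poisson processes with these rates. Let $B_i(s,t]$ be the number of blocks that miner $i$ finds in $(s,t]$. Multiplying all powers by a constant only rescales time, so we normalize them as convenient.

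Let $P(t)$ be the height of the longest public chain, and let $H_i(t)$ be the height of the chain on which attacker $i$ mines. His *lead* is $x_i=H_i-P\ge0$. There is a *tie* if several public chains have height $P$.

A *state* consists of the leads and a flag indicating a tie. The state with zero leads and no tie is denoted by $o$. Unless stated otherwise, mining starts from $o$ with $P(0)=0$.

### B. Release Procedure and Chain Reaction

When the public chain grows, a BSM attacker abandons his private chain if it is behind. He publishes it if it is level or one block ahead, and otherwise he waits. During a tie, a miner with no private blocks publishes a new block immediately. The state therefore evolves as follows.

- *(Hiding case)* A block of attacker $i$ raises $x_i$ by one, unless there is a tie and $x_i=0$.
- *(Chain reaction case)* Any other block is published at once, and we call it a *push*. It forces out the attackers with lead $2$, whose release forces out those with lead $3$, and so on. Thus $P$ rises by
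$$J=\min\{j\ge1:\text{ no attacker has lead } j+1\}\le m+1,$$
and each $x_i$ becomes $\max(x_i-J,0)$.
- *(Tie case)* A push leaves a tie exactly when $J=1$ and some attacker had lead $1$, or $J\ge2$ and at least two attackers had lead $J$.

Miners choose among tied branches with fixed probabilities. These choices do not affect heights, and our results hold for all values of the probabilities.

A push that leaves a tie resets some positive lead to zero, and zero leads remain zero during a tie. Hence **a tie ends within $m+1$ pushes**. Induction over the blocks also gives, for mining started from $o$,
$$H_i(t)=\max_{0\le s\le t}\big(P(s)+B_i(s,t]\big).\tag{1}$$

For a Poisson process $B$ of rate $a$, the average $\bar B_t=B(0,t]/t$ is a reverse martingale. Doob's inequality gives, for $x>0$,
$$\Pr\Big(\sup_{t>0}\bar B_t>x\Big)\le\frac ax,\qquad \Pr\Big(\sup_{t\ge1}\bar B_t\ge a+x\Big)\le\frac a{x^2},\qquad \Pr\Big(\inf_{t\ge1}\bar B_t\le a-x\Big)\le e^{-x^2/(2a)}.\tag{2}$$
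The first bound also holds for running averages of i.i.d. nonnegative variables with mean $a$.

## III. Stationary Analysis of Takeover

### A. Definition

**Definition 1 (Relative revenue and takeover).** The *relative revenue* of a miner is the limiting fraction of his blocks in a longest chain, public or private. Such a chain would prevail if all blocks were released. A *takeover* occurs if, at all large times, every longest chain consists of the blocks of one attacker of power $\alpha_m$ and a bounded number of other blocks.

For a set $S$ of attackers, the *subsystem* $S$ consists of Henry and these attackers, with their powers unchanged. Write $[k]=\{1,\dots,k\}$. A *mining round* starts in $o$ and ends with the first block after which the state is $o$.

A long enough run of Henry's blocks leads from any state to $o$. A subsystem therefore has at most one stationary distribution, and it has one exactly when its rounds have finite mean length.

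**Definition 2 (Growth rate).** The set $S$ is *stable* if its subsystem has a stationary distribution. Its *growth rate* $G(S)$ is then the almost sure limit of $P(t)/t$. We write $g_k=G([k])$, so that $g_0=\alpha_h$.

**Definition 3 (Containment).** The first $k$ attackers are *contained* if, for every $i\le k$, the set $[i-1]$ is stable and $\alpha_i<g_{i-1}$. An allocation of hash power is *contained* if this holds for $k=m$.

### B. The Criterion for Any Number of Attackers

**Lemma 1.** *If $S$ is stable, then $G(S)\ge\alpha_h$, and $G(S)>\alpha_i$ for every $i\in S$.*

*Proof:* Every block of Henry raises $P$, which gives the first claim. Over a round, $H_i$ and $P$ rise by the same amount. This amount is at least the number of blocks found by $i$. It is strictly larger if Henry finds the first block, because the round then ends at once. By Wald's identity, the mean rise exceeds $\alpha_i$ times the mean duration. ∎

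**Lemma 2.** *Suppose that the first $k\ge1$ attackers are contained. There are weights $w_i>0$ and constants $n,V_0$ such that $V=\sum_{i\le k}w_ix_i$ has the following property. From every state with $V>V_0$, the expected change of $V$ over the next $n$ blocks is at most $-1$.*

*Proof:* Normalize the total power to $1$ and count time in blocks.

Let $S$ be a stable set that does not contain $[k]$, and let $i$ be the least index outside $S$. If $S=[i-1]$, then $G(S)>\alpha_i$ by containment. Otherwise $S$ contains some $j>i$, and Lemma 1 gives $G(S)>\alpha_j\ge\alpha_i$. Taking $w_i=\omega^i$ with $\omega>0$ small, we obtain
$$\sum_{i\in[k]\setminus S}w_i\big(\alpha_i-G(S)\big)<0\quad\text{for every such }S.\tag{3}$$

Now allow leads to equal $\infty$, with an infinite lead staying infinite. The state space becomes compact. A push depends only on the leads up to $m+2$, so the transitions are continuous on this space. The expected one-block change of $V$ extends to a bounded continuous function $\phi$. In this extension, an infinite lead is credited $+1$ for each block of its owner and $-J$ for each push.

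Suppose that the lemma is false. For each $n$ there is then a state with $V>n^2$ from which the expected change over $n$ blocks exceeds $-1$. Let $\mu_n$ be the average law of the first $n$ states from this start, and let $\mu$ be a weak limit point. Then $\mu$ is stationary and $\int\phi\,d\mu\ge0$. Since $V$ changes by a bounded amount per block, $\mu$ is carried by states with $V=\infty$.

The set $S$ of finite leads never changes. Condition $\mu$ on a value of $S$ with positive mass. The finite leads and the tie flag then form a stationary copy of the subsystem $S$. Thus $S$ is stable, and it does not contain $[k]$.

A finite lead is stationary with bounded increments, so its mean increment is $0$. An infinite lead $x_i$ has mean increment $\alpha_i-G(S)$. By (3), $\int\phi\,d\mu<0$, a contradiction. ∎

**Theorem 1.** *Suppose that the first $k$ attackers are contained, where $0\le k\le m$.*

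*(a) The set $[k]$ is stable.*

*(b) If $k=m$, the relative revenue of every miner is almost surely a positive constant.*

*(c) If $k<m$ and $\alpha_{k+1}>g_k$, a takeover occurs almost surely.*

*Outside a set of Lebesgue measure zero, every allocation falls under (b) or (c) for some $k$.*

*Proof:* (a) The case $k=0$ is trivial. Otherwise apply Lemma 2 to the subsystem $[k]$. There the set $\{V\le V_0\}$ is finite, so Foster's criterion gives positive recurrence.

(b) By (a), the rounds are i.i.d. with finite mean length, and the chain agreed at the end of a round is final. Henry wins a round by finding its first block. Attacker $i$ wins it if he finds the first two blocks and Henry finds the third. The renewal–reward theorem gives the claim.

(c) Apply Lemma 2 to the whole system, taking $V=V_0=0$ if $k=0$. It shows that $\{V\le V_0\}$ is visited infinitely often. From this set, a bounded number of consecutive blocks of Henry gives a state with $x_1=\dots=x_k=0$ and no tie. Suppose that every attacker $i>k$ then finds $r$ blocks, and measure time from that moment.

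Let $P'$ be the public height of the subsystem $[k]$, started from $o$ with the same Poisson processes. We have $P'(t)/t\to g_k<\alpha_i$ for all $i>k$. Hence, for a large constant $r$, the event
$$r+B_i(0,t]-P'(t)>m+2\quad\text{for all }t\ge0\text{ and }i>k$$
has probability at least $1/2$. On this event the attackers $i>k$ never release again, and the other miners evolve as the subsystem $[k]$.

This escape has conditional probability bounded away from zero at every visit to $\{V\le V_0\}$. By Lévy's zero–one law, it occurs almost surely. Afterwards $P$ and $H_1,\dots,H_k$ grow at rate $g_k$. Each attacker $i>k$ extends one private chain forever, at rate $\alpha_i>g_k$. This is a takeover.

By (a), any remaining allocation satisfies $\alpha_{k+1}=g_k$ for some $k$. Here $g_k$ is a measurable function of $(\alpha_h,\alpha_1,\dots,\alpha_k)$, homogeneous of degree one. By Fubini's theorem, these allocations form a null set. ∎

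### C. Special Cases and Finite Caps

For $m$ attackers of equal power $\alpha$, Lemma 1 shows that only the first inequality matters. They are contained if $\alpha<\alpha_h$, and a takeover occurs if $\alpha>\alpha_h$. The dividing value of Henry's share of the total power is $1/(m+1)$.

For two attackers with $\alpha_1<\alpha_h$, put $p=\alpha_1/(\alpha_1+\alpha_h)$. The stationary distribution in [2] gives the growth rate recorded in [3, Eq. (2)]:
$$g_1=(\alpha_1+\alpha_h)\Big(1-\frac{p(1-p)^2}{1-4p^2+2p^3}\Big).$$
For example, $(\alpha_1,\alpha_2,\alpha_h)=(0.19,0.43,0.38)$ gives $g_1=0.57\cdot13/17>0.435$. The 43% attacker is the largest miner, yet he is contained.

Containment also persists in the capped model of [1], where an attacker must release his private chain when it reaches $N$ blocks.

**Corollary 1.** *For a contained allocation, the relative revenue of every miner in the capped model stays bounded away from zero as $N\to\infty$.*

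*Proof:* Take $V$ and $n$ from Lemma 2 with $k=m$. Split the blocks into groups of $n$, and let $\nu$ be the number of groups needed to finish the first round. The constants below do not depend on $N$.

Within a group, the capped and uncapped dynamics agree unless the cap forces a release. If it does, the resulting values of $V$ differ by at most a constant. The first $r$ groups contain at most $nr/N$ forced releases.

From $\{V\le V_0\}$, a bounded run of Henry's blocks ends the round. So the expected number of the $\nu$ groups that start in this set is bounded. Summing the drifts gives, for every $r$,
$$0\le-\mathbb E\min(\nu,r)+C+\frac CN\,\mathbb E\min(\nu,r).$$
Thus $\mathbb E\nu\le2C$ for large $N$. As in Theorem 1(b), every miner wins a round with probability bounded away from zero. ∎

## IV. An Upper Bound on Containment

In this section $\alpha_h=1$ and $m$ is large. We show that $g_k$ barely exceeds $\alpha_k$ once $\alpha_k$ reaches roughly $m^{2/3}$. The inequalities $\alpha_{k+1}<g_k$ then prevent the powers from rising much further.

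### A. The Speed of the Public Chain

Fix a stable subsystem $[k]$ with $k\ge1$, and a number $a\ge\max(\alpha_k,\log m)$. Start it in any state without a tie, with $P(0)=0$, and fix $t_*\ge1$.

An attacker is *caught* by time $t$ if his lead is zero at some time in $[t_*,t]$. Let $\bar\alpha(t)$ be the largest power of a caught attacker, or $0$ if there is none. Let $M(t)$ be the maximum of $P(t)$ and the heights of the caught attackers.

Let $\tau_1<\tau_2<\cdots$ be Henry's block times after $\tau_0=t_*$. Define
$$Y_r=\max_{i\le k}\ \sup_{\tau_{r-1}\le u\le v\le\tau_r}\big(B_i(u,v]-\alpha_i(v-u)\big),\qquad Z(t)=\sum_{r:\,\tau_{r-1}<t}(2Y_r+2).$$

**Lemma 3.** *For $t_*\le s\le t$,*
$$M(t)\le M(s)+\bar\alpha(t)(t-s)+Z(t)+2m.$$

*Proof:* Without a tie, only Henry can push. Each interval $(\tau_{r-1},\tau_r]$ therefore consists of a tie phase, a tie-free phase and a block of Henry, where either phase may be empty. Cut $(s,t]$ into such pieces. Write $\bar\alpha=\bar\alpha(t)$, and let $d$ be the number of attackers newly caught in a piece.

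In a tie-free phase of length $\ell$ nobody pushes, so $M$ rises by at most $\bar\alpha\ell+Y_r$.

At Henry's block, the heights $P+2,\dots,P+J$ are the tips of distinct attackers, whose leads all become zero. Tips above $M$ belong to attackers not caught before. So $M$ rises by at most $1+d$.

For a tie phase $(u,v]$, put $M'=M(u)+\bar\alpha(v-u)+Y_r$. Zero leads remain zero during the phase. Hence an attacker caught by time $u$ has height at most $M'$ while his lead is positive, and $M(v)\le\max(M',P(v))$.

Call a height in $(P(u),P(v)]$ *held* if it was the tip of an attacker with positive lead just before $P$ reached or passed it. Only the first height of a push can fail to be held. The last height of a push that leaves a tie is held. So of any two consecutive heights, at least one is held. Held heights above $M'$ belong to distinct newly caught attackers, which gives $P(v)\le M'+2d+1$.

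The numbers $d$ add up to at most $m$. Summing over the pieces proves the lemma. ∎

The variables $Y_r$ are i.i.d. Given $\tau_1-\tau_0=\ell$, Bernstein's maximal inequality and a union bound show that $Y_1$ has mean $O(\sqrt{a\ell\log m}+\log m)$. We can therefore choose an absolute constant $C_0$ such that
$$\delta=C_0\sqrt{a\log m}$$
satisfies $\delta\ge64\,\mathbb E(2Y_1+2)$ and $me^{-\delta^2/(2a)}\le1/8$. Dividing the bound of Lemma 3 by $t$ and letting $t\to\infty$ gives
$$g_k\le a+\delta.\tag{4}$$

### B. The Cost of a Pause

Put $A=C_1m^{2/3}(\log m)^{1/3}$, where $C_1$ is a sufficiently large absolute constant.

**Lemma 4.** *If $[k]$ is stable and $A\le\alpha_k\le3A$, then $g_k\le\alpha_k+1/m$.*

*Proof:* Take $a=\alpha_k$ and
$$t_*=32m/a,\qquad \Theta=2^{\lfloor a/(16\delta)\rfloor}t_*.$$
For large $m$ we have $t_*\ge1$ and $\delta\le a/4$.

*Step 1: a pause causes a long escape.* Start without a tie. With probability $e^{-t_*}$, Henry finds no block in $(0,t_*]$, and then $M(t_*)=0$. Independently, with probability at least $1/2$,
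$$B_i(0,t]\ge(\alpha_i-\delta)t\quad\text{and}\quad Z(t)\le\delta t\qquad\text{for all }t\ge t_*,\ i\le k.\tag{5}$$
Indeed, by (2), each of the following statements fails with probability at most $1/8$:

- the bounds on $B_i$ in (5) hold;
- for all $t\ge t_*$, the sum $Z(t)$ has at most $1+8(t-t_*)\le8t$ terms;
- every running average of its terms is at most $\delta/8$.

Assume the pause and (5). If attacker $i$ has zero lead at a time $u\ge t_*$, then $P(u)\ge B_i(0,u]$, so $\alpha_i\le P(u)/u+\delta$.

Let $t_j=2^jt_*$ and $U_j=\sup_{t_*\le t\le t_j}M(t)/t$. We have just shown that $\bar\alpha(t_{j+1})\le U_{j+1}+\delta$. For $t\in[t_j,t_{j+1}]$, Lemma 3 gives
$$\frac{M(t)}t\le\frac{U_jt_j+(U_{j+1}+\delta)(t-t_j)+\delta t+2m}t\le\frac{U_j+U_{j+1}}2+2\delta+\frac{2m}{t_j}.$$
Hence $U_{j+1}\le U_j+4\delta+4m/t_j$. Since $U_0=0$, we obtain $U_j\le4\delta j+a/4$.

It follows that $P(t)\le at/2$ on $[t_*,\Theta]$. On this interval
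$$x_k(t)\ge(a-\delta)t-at/2\ge at_*/4>m.$$

*Step 2: attacker $k$ is rarely close to the public chain.* From any state, a state without a tie is reached within time $2m+2$ with probability at least $1/2$. Put $\lambda=t_*+2m+2$. By Step 1, whatever the state at time $s$, we have $x_k>m$ throughout $[s+\lambda,s+\Theta]$ with probability at least $e^{-t_*}/4$.

Run the subsystem in its stationary distribution $\pi$. Call $s$ a *departure* if $x_k(s)\le m$ and $x_k>m$ throughout $[s+\lambda,s+\Theta]$. Any two departures in $[0,\Theta]$ are less than $\lambda$ apart. Taking the expected Lebesgue measure of this set of departures gives
$$\Theta\cdot\pi(x_k\le m)\cdot e^{-t_*}/4\le\lambda.$$

Let $Q=(m/\log m)^{1/3}$. Then $t_*\le32Q/C_1$ and $a/\delta\ge\sqrt{C_1}\,Q/C_0$. For large $C_1$ we conclude that $\pi(x_k\le m)\le8\lambda e^{-Q}$.

*Step 3: the growth rate.* The height $H_k$ grows at rate $g_k$, and the attacker's own blocks contribute $a$. Any further rise has size at most $m+1$, and occurs at a block found while $x_k\le m$. Blocks arrive at total rate at most $1+ma$. Therefore, for large $m$,
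$$g_k-a\le(m+1)(1+ma)\cdot8\lambda e^{-Q}\le1/m.\qquad∎$$

**Theorem 2.** *There are absolute constants $C,c>0$ such that, for all sufficiently large $m$, every contained allocation satisfies*
$$\frac{\alpha_m}{\alpha_h}\le Cm^{2/3}(\log m)^{1/3},\qquad \frac{\alpha_h}{\alpha_h+\sum_i\alpha_i}\ge c\,m^{-5/3}(\log m)^{-1/3}.$$
*For almost every allocation that violates either bound, a takeover occurs almost surely.*

*Proof:* We show by induction that $\alpha_k\le2A+k/m$. This holds for $k=1$, since $\alpha_1<g_0=1$.

If $\alpha_k\le A$, then (4) with $a=A$ gives $\alpha_{k+1}<g_k\le2A$. Otherwise Lemma 4 gives $\alpha_{k+1}<\alpha_k+1/m$.

Thus $\alpha_m\le3A$, and the total power is at most $1+3Am$. The last claim follows from Theorem 1. ∎

## V. An Allocation That Attains the Exponent

**Theorem 3.** *For every $\epsilon>0$ and all sufficiently large $m$, there is a contained allocation with*
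$$\frac{\alpha_m}{\alpha_h}\ge m^{2/3-\epsilon},\qquad \frac{\alpha_h}{\alpha_h+\sum_i\alpha_i}\le m^{-5/3+\epsilon}.$$

### A. Construction

Set $\alpha_h=1$. Fix $\varepsilon\in(0,1/2)$, let $T$ be a large integer, and put
$$K=\lfloor T^{1-\varepsilon}\rfloor,\qquad n=\lceil T^{2+2\varepsilon}\rceil,\qquad m=2nK.$$
There are two kinds of attackers.

- The $nK$ *base* attackers have power $1/4$. They end ties quickly and start chain reactions.
- The $nK$ *graded* attackers have powers $z_i^2$, where $z_i=i/n$ and $1\le i\le nK$. They carry the reactions upward.

We verify $\alpha_{k+1}<g_k$ by induction on $k$, with all attackers sorted by power. Theorem 1(a) lets us assume that $[k]$ is stable.

Since $g_k\ge1$, only the case $\alpha_{k+1}\ge1$ needs proof. In that case $[k]$ consists of all base attackers and the graded attackers with $z_i\le\bar z$, where $\bar z\ge1-1/n$ and $\alpha_{k+1}=(\bar z+1/n)^2$. We work in this subsystem. From here on, constants $c,C$ may depend on $\varepsilon$, but not on $T$ or $k$.

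Set
$$\eta=\frac{e^{-38}-e^{-39}}{128},\qquad\kappa=\frac{\eta}{15},\qquad\zeta_j=\frac12+j\kappa.$$
Let $j_*$ be the largest $j$ with $\zeta_j+\kappa/2\le\bar z$. For large $T$ we have $\bar z+1/n<\zeta_{j_*+2}$. It therefore suffices to prove
$$g_k\ge\zeta_{j_*+2}^2.\tag{6}$$

### B. Raising the Speed Step by Step

Define
$$\Phi_j(t)=\max_{0\le s\le t}\big(P(s)+\zeta_j^2(t-s)\big).$$
A time $t$ is *$j$-clear* if $\Phi_j(t)=P(t)$. This means that the public chain has averaged speed at least $\zeta_j^2$ over every interval ending at $t$. Any maximizing $s$ in the definition of $\Phi_j(t)$ is itself $j$-clear.

Divide time into windows $W_b=(bT,(b+1)T]$. For $b\ge2$, call $W_b$ *good* if both of the following hold.

1. It contains a $1$-clear time.
2. For each $0\le j\le j_*$ such that $W_{b-1}$ contains a $(j+1)$-clear time, there is $t\in W_b$ with
$$P(t)\ge P(s)+\zeta_j^2(t-s)+\eta\zeta_jT\quad\text{for all }s\in W_{b-1}.\tag{7}$$

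The second condition says that, once the public chain has kept up with the attackers of power $\zeta_j^2$, their releases make it faster still.

**Lemma 5.** *Each window $W_b$ with $b\ge2$ is good with probability at least $1-e^{-cT}$, uniformly in $b$.*

The proof is given in Appendix B.

*Proof of Theorem 3:* Fix $0\le j\le j_*$, and let $d=\zeta_{j+2}^2-\zeta_{j+1}^2$. Then
$$\zeta_{j+1}^2-\zeta_j^2\le d\le3\kappa\zeta_j=\eta\zeta_j/5.$$
Define the backlog
$$D_b=\frac{\Phi_{j+2}(bT)-\Phi_{j+1}(bT)}{dT}\ge0.$$
The definition of $\Phi$ gives $D_{b+1}\le D_b+1$ for every $b$. We divide the windows into three types.

*Type I: $W_b$ contains a $(j+2)$-clear time.* The maximum defining $\Phi_{j+2}((b+1)T)$ is then attained in $W_b$, so $D_{b+1}\le1$.

*Type II: $W_b$ is not of Type I, it is good, and $W_{b-1}$ contains a $(j+1)$-clear time.* Over $W_b$, the function $\Phi_{j+2}$ rises by exactly $\zeta_{j+2}^2T$. The maximum defining $\Phi_{j+1}(bT)$ is attained at some $s\in W_{b-1}$. Apply (7) with this $s$, noting that $t-s\le2T$. This shows that $\Phi_{j+1}$ rises over $W_b$ by at least
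$$\zeta_{j+1}^2T-2dT+\eta\zeta_jT\ge\zeta_{j+2}^2T+2dT.$$
Hence $D_{b+1}\le D_b-2$.

*Type III: all other windows.*

The quantity $\max(D_b,1)$ starts at $1$. It does not rise in a window of Type I, falls by at least $1$ in Type II, and rises by at most $1$ in Type III. So in every initial segment of windows, those of Type II are no more numerous than those of Type III.

Let $q_j$ be the limit superior, as $b\to\infty$, of the expected fraction of the first $b$ windows that contain no $j$-clear time. Lemma 5 and the count above give
$$q_1\le e^{-cT},\qquad q_{j+2}\le2\big(q_{j+1}+e^{-cT}\big).$$
Thus $q_{j_*+2}\le3\cdot2^{j_*+1}e^{-cT}$. This is less than $1$ for large $T$, because $j_*\le K/\kappa=o(T)$.

With positive probability there are therefore arbitrarily late $(j_*+2)$-clear times. At such times $P(t)\ge\zeta_{j_*+2}^2t$. Since $P(t)/t\to g_k$ almost surely, (6) follows, and the allocation is contained.

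The number of attackers is of order $T^{3+\varepsilon}$. The largest power is $K^2$, of order $T^{2-2\varepsilon}$. The total power is at least $nK^3/3$, of order $T^{5-\varepsilon}$.

To reach any other large $m$, take the largest $T$ with $2nK\le m$ and add copies of the strongest attacker. Lemma 1 and Theorem 1(a) show that this preserves containment. Choosing $\varepsilon$ small in terms of $\epsilon$ completes the proof. ∎

## VI. Related Work

*One attacker.* Eyal and Sirer [2] introduced selfish mining and computed the stationary distribution behind the formula for $g_1$. Sapirshtein et al. [4] optimized the attacker's policy. Grunspan and Pérez-Marco [5] analyzed profit per unit time through attack cycles.

*Multiple attackers.* Bai et al. [1] derived revenues for two attackers with $N=2$ and $N=4$, and for many attackers with $N=2$. They explored larger caps by simulation. Marmolejo-Cossío et al. [6] analyzed equilibria among attackers whose private chains have at most two blocks. Leelavimolsilp et al. [7] and Perešíni et al. [8] simulated several selfish miners. In a slightly different model, [7] observed unsteady rewards once two or three equal attackers reach about $1/3$ or $1/4$ each. This agrees with Section III-C.

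The closest earlier result is due to Gal and Szabo [3]. They showed that a pool which withholds all its blocks controls the chain if it outruns one selfish pool and the honest miners together, and they computed the required rate. The comparison with a chain growth rate, and the sufficient condition $\alpha_2>g_1$ for two pools, are theirs. Theorem 1 proves both directions for any number of interacting BSM attackers, apart from equality cases. We know of no earlier counterpart to Theorems 2 and 3.

*Methods.* Classifying a walk in an orthant through its subsystems is the induced-chain method described by Fayolle, Malyshev and Menshikov [9]. The averaging over boundary invariant measures in Lemma 2 is borrowed from stochastic persistence theory [10]. Fronts that advance by absorbing random particles appear, in a different model, in the work of Dembo and Tsai [11].

## VII. Conclusion

For BSM attackers with unbounded private chains and no network delay, $m$ comparisons decide whether a takeover occurs, outside a null set of allocations. Each attacker is compared with the chain grown by Henry and the weaker attackers. Chain reactions let Henry contain an attacker $m^{2/3+o(1)}$ times as strong as himself, and this exponent is optimal. The least honest share of the power that allows containment is $m^{-5/3+o(1)}$.

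We have not classified the equality cases $\alpha_{k+1}=g_k$, or determined the factors hidden in the $o(1)$ terms. The construction in Theorem 3 is asymptotic and needs a very large $m$. Finally, the attackers follow BSM whether or not it benefits them. It remains open how much containment survives when they choose their policies strategically.

## Appendix

### A. Many Attackers Near Every Target Height

The public height depends on the attackers' own blocks. To remove this dependence, we prove an estimate that holds for all possible public paths at once.

Fix an interval $[t_0,t']$ of length between $T$ and $3T$. A *path* is a nondecreasing, right-continuous, integer-valued function $p$ on this interval that is constant on $[t'-1,t']$. For a path $p$ and a graded attacker $i$, define
$$f(z)=\max_{t_0\le s\le t'}\big(p(s)+z^2(t'-s)\big),\qquad X_i=\max_{t_0\le s\le t'}\big(p(s)+B_i(s,t']\big).$$
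Each maximum is attained at some $s\le t'-1$. For a sufficiently large absolute constant $\beta\ge4$, put
$$z_-=\max(z-\beta,1/\beta),\qquad I(z)=\{i:\ z_-\le z_i\le z+1/T\}.$$

**Lemma 6.** *There are constants $C_2\ge3$ and $c>0$ such that the following holds with probability at least $1-e^{-T}$. For every path $p$ and every $z\in[1/2,K-1/T]$, at least $cn/T$ attackers $i\in I(z)$ satisfy $|X_i-f(z)|\le C_2z$.*

*Proof:* Write $f=f(z)$.

*Step 1: a fixed path and a fixed $z$.* Let $X(a)$ be defined like $X_i$, for an attacker of power $a$. Couple these variables by using the points of a unit-rate planar Poisson process in $[t_0,t']\times[0,a]$. Then $X(a)$ increases in $a$ by unit jumps. This coupling is used only to compute an expectation.

A Poisson variable with mean at least $1/4$ is at least its mean with probability at least an absolute constant $c_0>0$. Using the maximizer in $f$, we get $\Pr(X(z^2)\ge f)\ge c_0$.

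If $X(z_-^2)\ge f$, then for some $\tau\ge1$ the process of rate $z_-^2$ has at least $z^2\tau$ points in $(t'-\tau,t']$. By (2), the probability of this is at most
$$\frac{z_-^2}{(z^2-z_-^2)^2}\le\frac{29}{\beta^2}\le\frac{c_0}2,$$
where the last inequality fixes $\beta$.

So with probability at least $c_0/2$, the first value $a_0$ with $X(a_0)\ge f$ lies in $(z_-^2,z^2]$. In that case $X(a_0)<f+1$.

By the strong Markov property in $a$, the strip from $a_0$ to $a_0+z/(6T)$ contains a Poisson number of points with mean at most $z/2$. With conditional probability at least $1/2$, it contains at most $z$ points. Then $f\le X(a)\le f+z+1$ throughout the strip.

The square roots of these values of $a$ fill an interval of length at least $1/(18T)$ inside $[z_-,z+1/T]$. This interval contains at least $n/(20T)$ of the $z_i$. Therefore
$$\sum_{i\in I(z)}\Pr(f\le X_i\le f+z+1)\ge\frac{c_0n}{80T}.\tag{8}$$

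*Step 2: discretization.* Split $[t_0,t']$ into at most $4T^{1+\varepsilon}$ closed cells of length at most $T^{-\varepsilon}$, with right endpoints $s_q$. Call attacker $i$ *smooth* if, for every $q$ and every $s$ in cell $q$,
$$\big|B_i(s,s_q]-z_i^2(s_q-s)\big|\le\frac{24}{\varepsilon}(1+z_i).$$
Apply the exponential maximal inequality with parameters $\pm\varepsilon\log T/(4+4z_i)$. The moment generating function over a cell is at most $2$ for large $T$. Each cell thus fails with probability at most $4T^{-6}$, and $i$ is smooth with probability at least $1-T^{-2}$.

Subtract a constant so that $p(t')=0$, and replace $p$ by $\max(p,-T^4)$. This replacement changes neither $f$ nor the $X_i$ of a smooth attacker. Define
$$F_q=\Big\lfloor\max_{s\in\text{cell }q}\big(p(s)+z^2(s_q-s)\big)\Big\rfloor,\qquad \tilde X_i=\max_q\big(F_q+B_i(s_q,t']\big).$$
For $i\in I(z)$ we have $|z_i^2-z^2|\le2\beta z$. Hence there is a constant $C_3$ such that $|X_i-\tilde X_i|\le C_3z$ for every smooth $i\in I(z)$.

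*Step 3: a union bound.* As $p$ and $z$ vary, the data
$$\big(I(z),\ (F_q)_q,\ \lfloor f\rfloor,\ \lceil z\rceil\big)$$
take at most $\exp(CT^{1+\varepsilon}\log T)$ values. The data determine the events
$$E_i=\big\{i\text{ is smooth and }|\tilde X_i-\lfloor f\rfloor|\le(C_3+3)\lceil z\rceil\big\},\qquad i\in I(z),$$
and these events are independent.

The event $E_i$ occurs whenever $i$ is smooth and $f\le X_i\le f+z+1$. Since $|I(z)|=O(n)$, inequality (8) gives $\sum_i\Pr(E_i)\ge c_0n/(100T)$.

By Chernoff's bound, at least $c_0n/(200T)$ of the events occur, except with probability $\exp(-cT^{1+2\varepsilon})$. This is small enough for a union bound over all the data. Finally, $E_i$ implies $|X_i-f|\le C_2z$ for a suitable constant $C_2$. ∎

### B. Proof of Lemma 5

Call an event *likely* if it fails with probability at most $e^{-cT}$, uniformly in $b$. An intersection of polynomially many likely events is likely, with a smaller $c$.

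*Step 1: Henry provides many attempts.* Call a block time $u$ of Henry a *record* if
$$B_h(s,u]\ge(u-s)/2\quad\text{for all }s\in[0,u].$$
At a record, $P(u)-P(s)\ge(u-s)/2$ for all $s\le u$. Since $\zeta_1^2\le1/2$, every record is $1$-clear.

An *attempt* is a pair $u<t$ of consecutive block times of Henry in $W_b$, where $u$ is a record and $38\le t-u\le39$.

The process $B_h(0,s]-s/2$ has drift $1/2$. It is likely to be within $T/16$ of its running maximum at time $bT$, and to rise by at least $T/8$ over the first half of $W_b$. Its running maximum rises only at records, by at most $1$ each time. So the first half of $W_b$ is likely to contain at least $T/16$ records.

The gaps following successive records are independent exponential variables of mean $1$. It is therefore likely that there are at least $4\eta T$ attempts. This also gives the first condition for a good window.

We now condition on a realization of Henry's whole process with this property. The attempts become deterministic, and there are at most $T$ of them.

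*Step 2: the base attackers end the tie and start the reaction.* Fix an attempt $(u,t)$. By (1), a base attacker has zero lead at $u$ if $B_i(s,u]\le(u-s)/2$ for all $s\le u$. By (2), these independent events each have probability at least $1/2$. It is thus likely that at least $m/6$ base attackers have zero lead at $u$.

While a tie lasts, these attackers push at total rate at least $m/24$. Since $m+1$ pushes suffice, the first tie-free time $\sigma\ge u$ is likely to satisfy $\sigma\le u+36$. In that case $P$ is constant on $[\sigma,t)$.

Given the history up to $\sigma$, the leads of these attackers just before $t$ are independent Poisson variables with mean $(t-\sigma)/4\in[1/2,10]$. So it is likely that they occupy every integer lead from $2$ to $10+C_2$.

*Step 3: the graded attackers continue the reaction.* Put $t'=t-1$ and $t_0=(b-2)T$. Call the attempt *ready* if $\sigma\le u+36$ and the conclusion of Lemma 6 holds on $[t_0,t']$ for all $z\le\zeta_{j_*}$. All attackers involved belong to our subsystem, because $\zeta_{j_*}+1/T\le\bar z$. Readiness is determined by the history up to $t'$, and it is likely that every attempt is ready.

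For a ready attempt, use the path $p=P$ and set
$$y(z)=f(z)+z^2+C_2z,\qquad 1/2\le z\le\zeta_{j_*}.$$
This function is continuous and strictly increasing, and it takes $O(T^3)$ integer values. Say that the attempt *succeeds* if each integer value $y(z)$ equals $X_i+B_i(t',t]$ for some $i\in I(z)$.

For a given integer value, Lemma 6 supplies at least $cn/T$ attackers with
$$z^2\le y(z)-X_i\le z^2+2C_2z.$$
Their powers satisfy $z_i^2\ge\beta^{-2}$ and $|z_i^2-z^2|\le2\beta z$. By Stirling's formula, each finds exactly the required number of blocks in $(t',t]$ with probability at least $c/z\ge c/K$.

These counts are independent of each other and of the history up to $t'$. The conditional probability that a ready attempt fails is therefore at most
$$CT^3\exp\Big(-\frac{cn}{TK}\Big)\le CT^3\exp(-cT^{3\varepsilon})\le\frac12.$$
By Azuma's inequality over the successive attempts, it is likely that at least $\eta T$ attempts succeed.

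*Step 4: the distant past is irrelevant.* It is likely that every graded attacker satisfies
$$B_i(s,s']\le(z_i+\kappa/2)^2(s'-s)\quad\text{for all }s\in[0,t_0],\ s'\in W_{b-1}.\tag{9}$$
Indeed, for a fixed interval of length $\tau$, Chernoff's bound shows that the count exceeds $(z_i+\kappa/4)^2\tau$ with probability at most $e^{-\kappa^2\tau/16}$. Here $\tau\ge T$. Sum this bound over $i$ and over endpoints in $T^{-1}\mathbb Z$. Rounding arbitrary endpoints outward multiplies the length by at most $1+2/T^2$, and the extra $\kappa/4$ absorbs this factor.

Suppose that $s'\in W_{b-1}$ is $(j+1)$-clear, and let $i\in I(z)$ with $z\le\zeta_j$. Then $z_i+\kappa/2\le\zeta_{j+1}$. By (9),
$$P(s)+B_i(s,s']\le P(s')\quad\text{for all }s\le t_0.$$
So times before $t_0$ can be dropped from (1), and $X_i=H_i(t')$.

*Step 5: adding the gains.* Assume all the likely events above. Let $j\le j_*$, and suppose that $W_{b-1}$ contains a $(j+1)$-clear time.

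Consider a successful attempt $(u,t)$. Since $u$ is a record, $f(1/2)\le P(t')+(t'-u)/4$. Hence
$$y(1/2)\le P(t')+10+C_2.$$
Just before $t$, the base attackers occupy all heights from $P(t')+2$ up to $y(1/2)$, by Step 2. The graded attackers occupy all heights from there up to $y(\zeta_j)$, by Steps 3 and 4.

Henry's block at $t$ therefore starts a chain reaction that reaches at least $y(\zeta_j)-1$. Since $C_2\zeta_j-1\ge\zeta_j$, we obtain
$$P(t)\ge P(s)+\zeta_j^2(t-s)+\zeta_j\quad\text{for all }s\in[t_0,t-1].$$

Apply this to the first successful attempt with $s\in W_{b-1}$. Apply it to each later one with $s$ equal to the end of the previous successful attempt. Adding at least $\eta T$ such inequalities gives (7), with $t$ the end of the last successful attempt. ∎
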